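# A Sample Complexity Lower Bound for Flow-based Generative Models Parametrized by Rectified or Wide Auto-encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow-based generative model with one saturating hidden unit is predicted to learn a separated Gaussian mixture in dimension $d$ from a number of samples $n$ independent of $d$. We prove that this does not extend to rectified or wide networks. We consider two-layer denoisers of width $m$, with a skip connection and unregularized biases, trained separately at each time to near-optimality, with weight decay, on $n$ fixed noise–data pairs. Our results cover ReLU at every width and $\tanh$ at widths $m\gtrsim n^2d$. If $n(\min(m,n)+\log^2n)\le d$, then with probability $1-e^{-\Omega(n)}$ the learnt transport map is $O(\sqrt n)$-Lipschitz. It then recovers only a fraction $O(n/d)$ of the variance between the clusters, and to leading order it is no closer to the target in Wasserstein distance than a Gaussian chosen without data. ReLU networks thus need $\Omega(d/\log^2d)$ pairs at bounded width and $\Omega(\sqrt d)$ at any width. For exact ReLU minimizers of width at least $n-1$, with $n$ and the weight decay fixed and $d\to\infty$, the order $\sqrt n$ is attained. These networks have excess denoising error $O(1/n)$ per coordinate at each fixed noise level, yet they generate a single Gaussian cluster that lies in neither mode.

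---

Flow-based generative models [1, 2] fit one denoiser per noise level and compose these denoisers into a map from Gaussian noise to data. How many samples this takes depends on what the trained networks do between the training points, which is where a new trajectory travels.

Cui, Krzakala, Vanden-Eijnden and Zdeborová [3] studied this question for a mixture of two Gaussian clusters at distance $2\sqrt d$. Their denoiser has a skip connection and one hidden unit with a saturating activation. Using a heuristic partition function computation, they found that the squared error per coordinate of the generated means is of order $1/n$, however large $d$ is. This rate is Bayes-optimal, so what remains to improve is the class of networks that achieve it. They attribute the result to the resemblance between their network and the exact denoiser, and leave richer architectures open.

We show that the dimension-free sample complexity is lost under the two most immediate changes: rectifying the activation and widening the layer. The obstruction is neither a lack of expressivity nor the reproduction of training samples. Weight decay makes the trained network nearly affine on the training set, and the resulting flow amplifies the initial noise by a factor of order $\sqrt n$ at most. Separating the two clusters takes a factor $\sqrt d$.

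***Main contributions–*** We keep the data model and the per-time training of [3], and consider two-layer networks with untied weights and unregularized biases. Assume $n(\min(m,n)+\log^2n)\le d$, with $n$ larger than a constant.

- We bound the slope of every network with a monotone $1$-Lipschitz activation whose regularized training risk matches that of a linear network of the same width. This includes near-minimizers for ReLU at any width and for $\tanh$ at large width, for any positive weight decay (Results II.2 and II.3).
- We deduce that the learnt flow is $O(\sqrt n)$-Lipschitz, which gives the lower bound (Result III.1 and Corollary III.2).
- For exact ReLU minimizers with weight decay at most $d/n$, we show that denoising nevertheless generalizes at each fixed noise level (Result II.4). At widths $m\ge n-1$, with $n$ and the weight decay fixed and $d\to\infty$, the generated density is Gaussian, with variance $\Theta(n)$ along the cluster axis (Result III.3).

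Appendix F treats stochastic samplers, the tied architecture of [3] at large width and fixed $n$, and, for flows stopped before $t=1$, repeated noise draws and hierarchical mixtures. All results are proved rigorously.

### Related works

*Learning Gaussian mixtures with flows.* Shah, Chen and Klivans [4] give polynomial upper bounds for a network matched to the mixture. Aranguri and Insulla [5] extend the heuristic analysis of [3] to unequal weights, with one $\tanh$ unit and infinitely many noise draws per sample. Biroli and Mézard [6] argue heuristically that the *weights* of the modes require $n\gg d$. Our bound concerns the existence of two modes. Cui, Pehlevan and Lu [7] describe a form of mode collapse under online SGD, for $n\asymp d$ and cluster means of bounded norm.

*Obstructions to multimodal generation.* Salmona et al. [8] use Gaussian isoperimetry to show that a map producing separated modes has a large Lipschitz constant, and our last step is their argument. They do not bound this constant for a trained model, and they observe empirically that diffusion models escape the obstruction. The closest result for trained models that we know of is by Latourelle-Vigeant et al. [9]. They show that kernel denoisers generate an asymptotically Gaussian law, for $n\asymp d$, data satisfying a log-Sobolev inequality, and a range of training times. In our setting both layers are trained, the target is a separated mixture, and even its covariance is missed.

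*Minimum-norm networks.* Zeno et al. [10, 11] describe minimum-norm ReLU denoisers and their flows at low noise, whereas our bound is decided at high noise. Simple solutions are known for whitened inputs [12] and for classification of nearly orthogonal inputs [13]. A sign condition on the inverse Gram matrix appears in the study of minimum-norm interpolators in [14]. We use an approximate condition of this kind together with three classical facts: non-obtuse simplices correspond to graph Laplacians [15], contractions decrease Dirichlet forms, and weight decay on a linear network is a nuclear norm penalty [16].

## I. Setting

*a. Sampling with a learnt denoiser.* Let $\alpha,\beta\in\mathcal C^1([0,1])$ satisfy $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=0$. We assume that $\alpha>0$ on $[0,1)$ and that $u(t)=\beta(t)/\alpha(t)$ is nondecreasing. Given denoisers $f_t$, a sample is generated by solving

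$$\dot X_t=\alpha\dot u\,f_t(X_t)+\frac{\dot\alpha}{\alpha}X_t,\qquad X_0\sim\rho_0=\mathcal N(0,I_d).\tag{1}$$

This is the flow of [1, 3]. We write $X_1=\mathcal G(X_0)$ and denote its law, given the training set, by $\hat\rho_1$.

*b. Data model.* The target is

$$\rho_1=\tfrac12\mathcal N(\mu,\sigma^2I_d)+\tfrac12\mathcal N(-\mu,\sigma^2I_d),\qquad\|\mu\|^2=d,\quad\sigma>0.$$

The training set consists of $n$ independent pairs $(x_0^i,x_1^i)\sim\rho_0\otimes\rho_1$. We write $x_1^i=s^i\mu+\sigma z^i$ with $s^i=\pm1$, and $x_t^i=\alpha x_0^i+\beta x_1^i$. Set

$$r^2=\alpha^2+\sigma^2\beta^2,\qquad q=\frac{\alpha^2}{r^2}=\frac1{1+\sigma^2u^2},\qquad c^\star=\frac{\beta\sigma^2}{r^2}.$$

The exact denoiser is $f_t^\star(x)=c^\star x+q\,\mu\tanh(\beta\,\mu\cdot x/r^2)$.

*c. Network architecture.* At each time $t<1$, the denoiser is a separate network

$$f_t(x)=c\,x+V\varphi(Wx+a)+a',\qquad W\in\mathbb R^{m\times d},\quad V\in\mathbb R^{d\times m},\tag{2}$$

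whose parameters $\theta_t=(c,V,W,a,a')$ depend measurably on $t$. The activation $\varphi$ is nondecreasing and $1$-Lipschitz. The training risk is

$$\mathcal R_t(\theta_t)=\sum_{i=1}^n\|f_t(x_t^i)-x_1^i\|^2+\lambda\left(\|V\|_F^2+\|W\|_F^2\right).\tag{3}$$

The weight decay $\lambda>0$ is arbitrary and may depend on $t$, $n$ and $d$.

*d. Regime.* Let $k=\min(m,n-1)$ and $\varepsilon=\sqrt{n/d}$. The letter $C$ denotes constants that depend only on $\sigma$ and the schedule, and subscripts indicate further dependence. Throughout, we assume

$$n\ge C,\qquad n\,(k+\log^2n)\le d.\tag{4}$$

The second condition holds at every width when $2n^2\le d$. All results of the main text hold on one event $\Omega$, defined in Appendix A. It depends only on the training set and has probability at least $1-Ce^{-n/C}$.

## II. Learning

The lower bound only requires that training does about as well as a linear auto-encoder.

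**Definition II.1.** Let $\mathcal R_t^{\rm lin}$ be the infimum of (3) at the same width when $\varphi$ is the identity, and let $\delta_t=\min(\lambda\alpha,\alpha^2d)$. The family $(\theta_t)$ is *competitive* if $\mathcal R_t(\theta_t)\le\mathcal R_t^{\rm lin}+2\delta_t$ for all $t<1$.

**Result II.2. (Slope of the learnt denoiser)** *Let $\tau(u)=\min(\sqrt n,1/u)$. Under (4) and on $\Omega$, every competitive family satisfies, for all $t<1$,*

$$\alpha\,\mathrm{Lip}\big(f_t-c^\star\,\mathrm{id}\big)\le\ell(u(t)),\qquad\ell(u)=\frac{(1+C\varepsilon)\,\tau(u)+C\sqrt{\tau(u)}+C}{1+\sigma^2u^2}.\tag{5}$$

The proof is in Appendix A. In units of $\alpha$, the denoiser must send clusters located at $\pm u\mu$ to $\pm\mu$, and the straight line that does so has slope $1/u$. For $u<n^{-1/2}$ it is cheaper to read the labels off the $n$ training noises, which takes slope $\sqrt n$. Result II.2 says that the trained network is essentially nowhere steeper than this linear solution. The leading coefficient in (5) matters, because it becomes an exponent of $n$ once the flow is integrated.

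**Result II.3. (Trained networks are competitive)** *Under (4) and on $\Omega$, a family with $\mathcal R_t(\theta_t)\le\inf\mathcal R_t+\delta_t$ for all $t<1$ is competitive in each of the following cases.*

*(i) The difference $\varphi(y)-y$ has a finite limit as $y\to+\infty$, and $m\ge1$ is arbitrary. This covers ReLU, leaky ReLU and softplus.*

*(ii) $\varphi=\tanh$ and $m\ge Cn^2d$.*

The proof is in Appendix B. In case (ii), the output can be shared among so many units that each of them stays close to its linear regime.

A nearly affine network can still be a good denoiser, since a typical noisy test point lies near one of the two clusters.

**Result II.4. (Denoising generalizes)** *Fix $t<1$ with $\beta(t)>0$, and let $\lambda\le d/n$. Suppose $\mathcal R_t(\theta_t)\le\mathcal R_t^{\rm lin}$, as holds for exact minimizers in case (i). Under (4) and on $\Omega$, for a fresh $x_t=\alpha x_0+\beta x_1$,*

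$$\frac1d\,\mathbb E\|f_t(x_t)-f_t^\star(x_t)\|^2\le C_t\left(\frac1n+\sqrt{\frac nd}\right).$$

The proof is in Appendix C. In the limit considered in [3], where $d\to\infty$ at fixed $n$, the excess error is $O(1/n)$.

## III. Generative process

A generated trajectory starts between the two clusters, at a distance of order one from the hyperplane that separates them. It has to end at distance $\sqrt d$ from this hyperplane, on a side chosen by the initial noise. Integrating (5) shows that the learnt flow cannot provide this amplification.

**Result III.1. (Lipschitz constant of the learnt flow)** *Under (4) and on $\Omega$, for every competitive family, equation (1) has a unique solution on $[0,1]$, and*

$$\mathrm{Lip}(\mathcal G)\le C\sqrt n.$$

**Corollary III.2. (Sample complexity lower bound)** *Under the same assumptions, the variance of $\hat\rho_1$ in every direction is at most $Cn$, while that of $\rho_1$ along $\mu$ is $d+\sigma^2$. Moreover,*

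$$\frac1d\,\mathcal W_2^2(\hat\rho_1,\rho_1)\ge1-C\sqrt{\frac nd},\qquad\min_{\pm}\ \hat\rho_1\left(\pm\,\mu\cdot x\ge\frac d2\right)\le e^{-d/(Cn)}.\tag{6}$$

Both statements are proved in Appendix D. The Gaussian $\mathcal N(0,\sigma^2I_d)$, which uses no data, already achieves $\mathcal W_2^2/d\le1$. For a ReLU network trained on $n\ge C$ pairs to reach $\mathcal W_2^2/d\le1/2$ on $\Omega$, it is therefore necessary that

$$n>\max\left(\frac{d}{m+\log^2d},\ \sqrt{\frac d2}\right).\tag{7}$$

The mixture Wasserstein distance used in [3] dominates $\mathcal W_2^2/d$, so the bound applies to it as well.

In the limit of [3], the generated density can be identified. This shows that the order $\sqrt n$ in Result III.1 cannot be lowered.

**Result III.3. (Generated density at fixed $n$)** *In case (i), let $n\ge C$ and $\lambda>0$ be fixed, let $m\ge n-1$, and let each $\theta_t$ minimize (3). Write $\bar s=\frac1n\sum_is^i$. On $\Omega$, the following statements hold up to errors that vanish in probability as $d\to\infty$.*

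*(a) The density $\hat\rho_1$ equals a Gaussian in total variation.*

*(b) A generated sample satisfies $\mu\cdot X_1/d=\bar s$.*

*(c) The variance of this Gaussian along $\mu$ lies between $n(1-\bar s^2)$ and $Cn$.*

The proof is in Appendix E. Samples of the target satisfy $\mu\cdot x_1/d\to\pm1$, whereas $\bar s$ is typically of order $n^{-1/2}$. The generated samples thus lie in neither cluster.

## IV. Information-theoretic baseline

The bound (7) is not information-theoretic. On $\Omega$, the signs of $x_1^1\cdot x_1^i$ reveal the labels up to a global flip. The mixture with variance $\sigma^2$ and means $\pm\frac1n\sum_is^ix_1^i$ then achieves $\mathcal W_2^2/d\le C/n$, which is the Bayes-optimal rate of [3].

Nor is it a limit of expressivity. Two ReLU units represent the activation $\max(-1,\min(y,1))$, which belongs to the class treated in [3]. For $m\ge2$ the ReLU architecture therefore contains the networks predicted to succeed there, but minimizing (3) does not select them.

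## Conclusion

For two-layer denoisers trained with weight decay, dimension-free generation does not follow from expressivity or from a small test error at each fixed noise level. In the regime (4), a network of the form (2) that matches the training risk of a linear auto-encoder cannot generate both clusters.

We have shown that the Lipschitz bound is tight, but we have not proved a matching upper bound on the sample size. For $m\gg\sqrt d$, we do not know whether the threshold $\sqrt d$ can be raised to $d$. Deeper networks, weights shared across times, and training stopped far from optimality are not covered.

## Appendix A: Derivation of Result II.2

For a matrix $M$, we write $\|M\|$ for the operator norm, $\|M\|_*$ for the nuclear norm and $M^+$ for the pseudo-inverse. Its singular values in decreasing order are $\mathrm{sv}_i(M)$, and $\|M\|_{(k)}$ is the sum of the first $k$ of them. The notation $x=(1\pm C\varepsilon)y$ stands for a two-sided bound, in the semidefinite order for matrices.

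By (4), $\varepsilon\le1/\log n$ is small and $\varepsilon^2k\le1$. Also, $1/C\le r\le C$. We use four standard facts.

- **(F1)** [17] For $p\le p'$, the singular values of a $p'\times p$ standard Gaussian matrix lie within $\sqrt p+y$ of $\sqrt{p'}$, with probability at least $1-2e^{-y^2/2}$.
- **(F2)** [16] $\|V\|_F^2+\|W\|_F^2\ge2\|VW\|_*$. Every matrix of rank at most $m$ has a factorization of width $m$ that attains equality.
- **(F3)** [18] $\|M-N\|_F^2\ge\sum_i(\mathrm{sv}_i(M)-\mathrm{sv}_i(N))^2$, and $\mathrm{sv}_{i+j}(MN)\le\mathrm{sv}_i(M)\,\mathrm{sv}_{j+1}(N)$.
- **(F4)** [19] A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$. It exceeds its median by $y$ with probability at most $e^{-y^2/(2\Lambda^2)}$. The same holds on Wiener space, for the Cameron–Martin norm.

### 1. Geometry of the training set

Let $M_0=[\mu,x_0^1,\dots,x_0^n,z^1,\dots,z^n]$. We define $\Omega$ as the event that $\|M_0^\top M_0/d-I\|\le C\varepsilon$ and that each cluster contains at least $n/4$ samples. The overlaps of $\mu/\sqrt d$ with the other columns form a standard Gaussian vector in $\mathbb R^{2n}$. Hence (F1) and Hoeffding's inequality give $\mathbb P(\Omega)\ge1-Ce^{-n/C}$. From now on we work on $\Omega$ and fix $t<1$.

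Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, $\hat s=\Pi s/\|\Pi s\|$ and $\Pi_\circ=\Pi-\hat s\hat s^\top$. The projection $\Pi_\circ$ subtracts the mean within each cluster, and $3n/4\le\|\Pi s\|^2\le n$. Define the centered inputs, and the centered targets left by a skip connection $c$:

$$Y=Y_t=[x_t^1,\dots,x_t^n]\,\Pi,\qquad Z=Y_1-cY_t.$$

Put $\gamma=1-c\beta$ and

$$\zeta^2=\gamma^2\sigma^2+c^2\alpha^2=\zeta_\star^2+r^2(c-c^\star)^2,\qquad\zeta_\star=\sigma\alpha/r.\tag{A1}$$

For $v\perp\mathbf 1$, expanding $Yv$ and $Zv$ in the columns of $M_0$ gives

$$\begin{aligned}\|Yv\|^2&=(1\pm C\varepsilon)\,d\left(r^2\|v\|^2+\beta^2(s\cdot v)^2\right),\\ \|Zv\|^2&=(1\pm C\varepsilon)\,d\left(\zeta^2\|v\|^2+\gamma^2(s\cdot v)^2\right).\end{aligned}\tag{A2}$$

In particular $Y$ has rank $n-1$, and

$$(Y^\top Y)^+=(1\pm C\varepsilon)L,\qquad L=\frac1d\left(\frac{\Pi_\circ}{r^2}+\frac{\hat s\hat s^\top}{r^2+\beta^2\|\Pi s\|^2}\right).\tag{A3}$$

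The matrix $L$ is a nonnegative combination of $\Pi$ and $\Pi_\circ$, in which $\Pi$ has coefficient at least $1/(Cnd)$. It is therefore a graph Laplacian:

$$h^\top Lg=\sum_{i<j}l_{ij}(h_i-h_j)(g_i-g_j),\qquad l_{ij}\ge\frac1{Cn^2d}.\tag{A4}$$

For $h\in\mathbb R^n$, let $w[h]=(Y^+)^\top h$. Then $Y^\top w[h]=\Pi h$, so a linear unit with weight $w[h]$ and a suitable bias takes the value $h_i$ at $x_t^i$. Furthermore, $w[h]\cdot w[g]=h^\top(Y^\top Y)^+g$. By (A3), this differs from $h^\top Lg$ by at most $C\varepsilon\|w[h]\|\|w[g]\|$. With (A4), we obtain the key inequality:

$$(h_i-h_j)(g_i-g_j)\ge0\ \text{ for all }i,j\quad\Longrightarrow\quad w[h]\cdot w[g]\ge-C\varepsilon\,\|w[h]\|\,\|w[g]\|.\tag{A5}$$

### 2. The linear copy of a network

Consider any network (2). Let $w_j$ be the $j$-th row of $W$, and let $p_j\in\mathbb R^n$ collect its preactivations on the training set. Put $\chi=\mathrm{id}-\varphi$, $h_j=\varphi(p_j)$ and $g_j=\chi(p_j)$. Let $\tilde W$ have rows $\tilde w_j=w[h_j]$, and set

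$$A=V\tilde W,\qquad\Delta=\|W-\tilde W\|_F.$$

The matrix $A$ has rank at most $k$, and the centered residuals of the network are $Z-AY$. Thus

$$\mathcal R_t(\theta_t)\ge\|Z-AY\|_F^2+\lambda\left(\|V\|_F^2+\|W\|_F^2\right).\tag{A6}$$

By (F2), $\mathcal R_t^{\rm lin}$ is the infimum, over $c$ and over $B$ of rank at most $m$, of

$$\Phi(c,B)=\|Y_1-cY-BY\|_F^2+2\lambda\|B\|_*.$$

**Lemma A.1.** *Every network satisfies $\|\tilde W\|_F^2+\Delta^2/2\le(1+C\varepsilon^2)\|W\|_F^2$.*

*Proof.* Let $P=YY^+$. Since $w[p_j]=Pw_j$, we have $w_j-\tilde w_j=w[g_j]+(I-P)w_j$. The last term is orthogonal to both $\tilde w_j$ and $w[g_j]$. As $\varphi$ and $\chi$ are both nondecreasing, (A5) applies to $h_j$ and $g_j$, and gives

$$\tilde w_j\cdot(w_j-\tilde w_j)\ge-C\varepsilon\|\tilde w_j\|\|w_j-\tilde w_j\|.$$

Summing over $j$ and using Cauchy–Schwarz,

$$\|W\|_F^2\ge\|\tilde W\|_F^2+\Delta^2-C\varepsilon\|\tilde W\|_F\Delta\ge(1-C\varepsilon^2)\|\tilde W\|_F^2+\Delta^2/2.$$

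The claim follows because $\varepsilon$ is small. ∎

### 3. Operator norms of the two layers

Let $T=ZY^+$, so that $TY=Z$.

**Lemma A.2.** *Suppose $\mathcal R_t(\theta_t)\le\mathcal R_t^{\rm lin}+\lambda\eta$ with $\eta\ge0$, and let $D=\eta+\varepsilon^2\|T\|_{(k)}$. Then*

$$\|W\|_F^2\le2\|T\|_{(k)}+\eta,\qquad\Delta^2\le CD,\qquad\max(\|V\|,\|W\|)\le\|T\|^{1/2}+C\sqrt D.$$

*Proof.* Call $B$ admissible if it has rank at most $m$ and $\|Z-BY\|_F\le\|Z-AY\|_F$. Comparing (A6) with $\Phi(c,B)$ shows that every admissible $B$ satisfies

$$\|V\|_F^2+\|W\|_F^2\le2\|B\|_*+\eta.\tag{A7}$$

Let $Q$ be the orthogonal projection onto the range of $V$. Then $QT$ is admissible, because $Z-QTY=(I-Q)(Z-AY)$. Since $\|QT\|_*\le\|T\|_{(k)}$, the first claim follows. Combining it with Lemma A.1 and (A7), we find that every admissible $B$ satisfies

$$\|V\|_F^2+\|\tilde W\|_F^2+\Delta^2/2\le2\|B\|_*+CD.\tag{A8}$$

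Take $B=A$. The quantity $\Gamma=\|V\|_F^2+\|\tilde W\|_F^2-2\|A\|_*$ is nonnegative by (F2), and (A8) gives $\Gamma+\Delta^2/2\le CD$. This proves the second claim.

Next, if $A\ne0$, let $v$ be a top left singular vector of $A$, and take $B=(I-vv^\top)A+vv^\top T$. Its range lies in that of $A$, and $Z-BY=(I-vv^\top)(Z-AY)$, so it is admissible. Its nuclear norm is at most $\|A\|_*-\|A\|+\|T\|$. The left side of (A8) is at least $2\|A\|_*$, so $\|A\|\le\|T\|+CD$.

Finally, choose an orthogonal matrix $O$ with $\mathrm{tr}(AO)=\|A\|_*$, and write $V^\top=M+N$ and $\tilde WO=M-N$. Then $4\|N\|_F^2=\Gamma$. For every $x$,

$$x^\top AOx=\|Mx\|^2-\|Nx\|^2,$$

so $\|M\|^2\le\|A\|+\Gamma/4$. Hence $\|V\|$ and $\|\tilde W\|$ are at most $\|A\|^{1/2}+\sqrt\Gamma$. The third claim follows from $\|W\|\le\|\tilde W\|+\Delta$. ∎

### 4. The skip connection

**Lemma A.3.** *If $\mathcal R_t(\theta_t)\le\mathcal R_t^{\rm lin}+2\delta_t$, then $\zeta\le C\alpha$, $|c-c^\star|\le C\alpha$ and $\mathcal R_t(\theta_t)\le Cn\alpha^2d$. If in addition $\beta>0$ and $\lambda\le d$, then $(c-c^\star)^2\le C_t(\varepsilon+1/n)$. For $m\ge n-1$, one has $\mathcal R_t^{\rm lin}\le Cn\delta_t$.*

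*Proof.* Let $\vartheta=\lambda/(r\sqrt d)$. For $y\ge0$, define

$$\psi(y)=\min_{y'\ge0}\left[(y-y')^2+2\vartheta y'\right],\qquad S(y)=(k-1)\psi(y)+(n-1-k)y^2.$$

The function $\psi$ equals $y^2$ for $y\le\vartheta$ and $2\vartheta y-\vartheta^2$ beyond. Therefore $\min(y^2,\vartheta y)\le\psi(y)\le\min(y^2,2\vartheta y)$, and $\kappa S(y)\le S(\kappa y)\le\kappa^2S(y)$ for $\kappa\ge1$. In particular,

$$S_\star:=S(\zeta_\star\sqrt d)\ge(n-2)\,\psi(\zeta_\star\sqrt d)\ge n\delta_t/C.$$

*Lower bound on the risk.* Let $y_i=\mathrm{sv}_i(AY)$, which vanishes for $i>k$. By (A2), $\mathrm{sv}_2(Y)\le(1+C\varepsilon)r\sqrt d$. Lemma A.1, (F2) and (F3) then give

$$\lambda\left(\|V\|_F^2+\|W\|_F^2\right)\ge(1-C\varepsilon)\,2\lambda\|A\|_*\ge(1-C\varepsilon)\,2\vartheta\sum_{i\ge2}y_i.$$

Also by (A2), $\mathrm{sv}_i(Z)\ge(1-C\varepsilon)\zeta\sqrt d$ for $i\le n-1$. Apply (F3) to the first term of (A6), keep the indices $2\le i\le n-1$, and minimize over $y_2,\dots,y_k$. This yields

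$$\mathcal R_t(\theta_t)\ge(1-C\varepsilon)\,S(\zeta\sqrt d)\ge(1-C\varepsilon)\,\frac{\zeta}{\zeta_\star}\,S_\star.\tag{A9}$$

*Upper bound on $\mathcal R_t^{\rm lin}$.* Let $\omega=\min(\sqrt n,1/\beta)$. For any $c$, (A2), (A3) and $|\gamma|\le\zeta/\sigma$ give

$$\|Z\Pi_\circ\|\le(1+C\varepsilon)\zeta\sqrt d,\qquad\|\Pi_\circ Y^+\|\le\frac{1+C\varepsilon}{r\sqrt d},\qquad\|Z\hat s\|^2\le Cn\zeta^2d,\qquad\|Z\hat s\hat s^\top Y^+\|_*\le C\zeta\omega.\tag{A10}$$

Now take $c=c^\star$. The matrix $Z\Pi_\circ$ has rank at most $n-2$. Form $\hat Z$ by keeping its top $k-1$ singular values and replacing each such value $y$ by $(y-\vartheta)_+$. Both $\hat ZY^+$ and $(\hat Z+Z\hat s\hat s^\top)Y^+$ have rank at most $k$. Evaluating $\Phi$ at the better of the two and using (A10),

$$\mathcal R_t^{\rm lin}\le(1+C\varepsilon)S_\star+C\min(n\alpha^2d,\lambda\alpha\omega).\tag{A11}$$

The minimum in (A11) is at most $n\delta_t$. The two upper bounds on the risks now follow from the upper bound on $\psi$.

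Comparing (A9) with (A11) gives

$$\frac{\zeta}{\zeta_\star}\le1+C\varepsilon+\frac Cn+C\,\frac{\min(n\alpha^2d,\lambda\alpha\omega)}{n\delta_t}.$$

The right side is always at most $C$. When $\beta>0$ and $\lambda\le d$, it is at most $1+C_t(\varepsilon+1/n)$. The bounds on $c$ follow from (A1). ∎

### 5. End of the proof

We have $Z=\gamma\mu(\Pi s)^\top+N$ with $\|N\|\le C\zeta\sqrt d\le C\alpha\sqrt d$. Hence

$$T=\gamma\,\mu\,w[s]^\top+NY^+,\qquad\|NY^+\|\le C\alpha.$$

By (A3) and $\alpha\le r$, we have $\alpha\|\mu\|\|w[s]\|\le(1+C\varepsilon)\tau$. Moreover, $\gamma=q-\beta(c-c^\star)$ and $\beta\tau\le\alpha$, so $|\gamma|\tau\le q\tau+C\alpha^2$. Since $\alpha^2\le Cq$,

$$\alpha\|T\|\le q\,\big[(1+C\varepsilon)\tau+C\big],\qquad\alpha\|T\|_{(k)}\le Cq\,(\tau+k).\tag{A12}$$

Apply Lemma A.2 with $\eta=2\alpha$. As $\varepsilon^2k\le1$, we get $\alpha D\le Cq(\varepsilon^2\tau+1)$, and therefore

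$$\alpha\|V\|\|W\|\le q\,\big[(1+C\varepsilon)\sqrt\tau+C\big]^2.$$

Finally, $\mathrm{Lip}(f_t-c^\star\mathrm{id})\le|c-c^\star|+\|V\|\|W\|$, and $\alpha|c-c^\star|\le Cq$. This proves (5). ∎

## Appendix B: Derivation of Result II.3

It suffices to show that $\inf\mathcal R_t\le\mathcal R_t^{\rm lin}+\delta_t$.

*Case (i).* Take the parameters of any linear network, add a constant to all hidden biases, and compensate in $a'$. As the constant tends to $+\infty$, the risk with activation $\varphi$ tends to the risk of the linear network. Hence $\inf\mathcal R_t\le\mathcal R_t^{\rm lin}$.

*Case (ii).* Choose $(c,B)$ with $\Phi(c,B)\le\mathcal R_t^{\rm lin}+\delta_t/2$. Replacing $B$ by $BYY^+$ does not increase $\Phi$. We may thus assume that $B$ has rank below $n$ and that its rows lie in the range of $Y$. By Lemma A.3, $\lambda\|B\|_*\le Cn\delta_t$, and so $\|B\|_*\le Cn$.

Represent a singular component of $B$ with singular value $b>0$ by $J=\lceil(m-n)b/\|B\|_*\rceil$ identical linear units, whose input and output weights have squared norm $b/J\le Cn/m$. This uses at most $m$ units and has risk $\Phi(c,B)$.

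For such a unit, with input weight $w$, put $h=Y^\top w$. Then $w=w[h]$, and $h_i^2\le Cnd/m\le1/2$ by (A2). Replace it by a $\tanh$ unit with weight $w[\operatorname{artanh}h]$, choosing the bias so that its activations are exactly $h_i$. The data term is unchanged.

On the range of the $h_i$, the function $\operatorname{artanh}-\mathrm{id}$ is $(Cnd/m)$-Lipschitz. By (A3) and (A4),

$$\|w[\operatorname{artanh}h]-w\|\le(Cnd/m)\,\|w\|.$$

The penalty therefore grows by at most $(Cnd/m)\,\lambda\|B\|_*\le Cn^2d\,\delta_t/m$. This is at most $\delta_t/2$ when the constant in (ii) is large enough. ∎

## Appendix C: Derivation of Result II.4

Lemma A.2 with $\eta=0$, together with (A12), gives

$$\|V\|,\|W\|\le C_t,\qquad\|W\|_F^2\le C_tk,\qquad\Delta^2\le C_t\varepsilon^2k.$$

Consider a test point $x=\beta\mu+e$ from the cluster $+$, with $e\sim\mathcal N(0,r^2I_d)$. The other cluster is treated in the same way. We have

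$$f_t^\star(x)-(\mu+c^\star e)=q\mu\left[\tanh(\beta\mu\cdot x/r^2)-1\right],$$

whose mean square is at most $Cde^{-d/C_t}\le C_t$. It therefore suffices to compare $f_t(x)$ with $\mu+c^\star e$.

Let $\langle\cdot\rangle$ denote the average over the $n_+$ training points of this cluster, and let $\varrho=\langle x_1-f_t(x_t)\rangle$. Then

$$f_t(x)=\langle x_1\rangle-\varrho+c\,(x-\langle x_t\rangle)+V\big[\varphi(Wx+a)-\varphi(W\langle x_t\rangle+a)\big]-Vy,\tag{C1}$$

where $y_j=\chi(\langle p_j\rangle)-\langle g_j\rangle$.

On $\Omega$, both $\|\langle x_1\rangle-\mu\|^2$ and $\|\langle x_t\rangle-\beta\mu\|^2$ are at most $Cd/n$. By Lemma A.3, $\mathbb E\|(c-c^\star)e\|^2\le C_td(\varepsilon+1/n)$. The term with square brackets has mean square at most $\|V\|^2\,\mathbb E\|W(x-\langle x_t\rangle)\|^2\le C_t(k+d/n)$, and $k\le d/n$. It remains to bound $\varrho$ and $y$.

*The mean residual.* By (F3), the risk is at least $n_+\|\varrho\|^2+\sum_{i>k}\mathrm{sv}_i(Z\Pi_\circ)^2$. Let $\hat Z$ be the best approximation of rank $k-1$ to $Z\Pi_\circ$, and let $B=(\hat Z+Z\hat s\hat s^\top)Y^+$. By (A10),

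$$\mathcal R_t^{\rm lin}\le\Phi(c,B)\le\sum_{i\ge k}\mathrm{sv}_i(Z\Pi_\circ)^2+C_t\lambda k.$$

Since $\lambda k\le d$, it follows that $n_+\|\varrho\|^2\le C_td$.

*The vector $y$.* Suppose $y_j>0$; the other sign is symmetric. Let $J$ be the number of points of the cluster whose preactivation is at least $\langle p_j\rangle$. At each of them $g_j-\langle g_j\rangle\ge y_j$, so $\sqrt J\,y_j\le\|\Pi_\circ g_j\|$. Since $\chi$ is nondecreasing and $1$-Lipschitz,

$$y_j\le\big\langle(\langle p_j\rangle-p_j)_+\big\rangle=\big\langle(p_j-\langle p_j\rangle)_+\big\rangle\le\sqrt J\,\|\Pi_\circ p_j\|/n_+.$$

Hence $y_j^2\le\|\Pi_\circ g_j\|\|\Pi_\circ p_j\|/n_+$. Now $\Pi p_j=Y^\top w_j$, $\Pi g_j=Y^\top(w_j-\tilde w_j)$ and $\|Y\Pi_\circ\|\le C\sqrt d$. Summing over $j$ gives

$$\|y\|^2\le Cd\,\Delta\|W\|_F/n\le C_t\varepsilon d.$$

Inserting these bounds in (C1) proves the result. ∎

## Appendix D: Derivation of Result III.1 and Corollary III.2

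A direct computation gives $\alpha\dot uc^\star+\dot\alpha/\alpha=\dot r/r$. The velocity in (1) is therefore

$$\hat b(x,t)=\frac{\dot r}{r}\,x+\alpha\dot u\,\big(f_t(x)-c^\star x\big).\tag{D1}$$

The function $\alpha^2\dot u=\alpha\dot\beta-\dot\alpha\beta$ is bounded. By Result II.2, $\hat b(\cdot,t)$ is thus Lipschitz uniformly in $t$. The quantity $\hat b(x_t^1,t)-\dot x_t^1=\alpha\dot u\,(f_t(x_t^1)-x_1^1)$ is also bounded in $t$, because $\mathcal R_t(\theta_t)\le Cn\alpha^2d$. Hence (1) has a unique absolutely continuous solution on $[0,1]$.

By (D1), the distance between two solutions grows at a relative rate of at most $\dot r/r+\dot u\,\ell(u)$. Since $r(0)=1$ and $r(1)=\sigma$, Grönwall's lemma gives

$$\mathrm{Lip}(\mathcal G)\le\sigma\exp\int_0^\infty\ell(u)\,du.$$

We have $\int_0^1\tau\,du=1+\frac12\log n$ and $\sqrt\tau\le u^{-1/2}$, while $\ell\le C/(1+\sigma^2u^2)$ for $u\ge1$. As $\varepsilon\log n\le1$, the integral is at most $\frac12\log n+C$. This proves Result III.1.

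The variance bound follows from (F4). The distance $\mathcal W_2$ is at least the difference between the standard deviations along $\mu$, so $\mathcal W_2\ge\sqrt d-C\sqrt n$. Finally, one of the two half-lines $[\sqrt d/2,\infty)$ and $(-\infty,-\sqrt d/2]$ lies at distance at least $\sqrt d/2$ from the median of $\mu\cdot X_1/\sqrt d$. By (F4), it has probability at most $e^{-d/(Cn)}$. ∎

## Appendix E: Derivation of Result III.3

Let $\bar x_t=\frac1n\sum_ix_t^i$ and $e_\mu=\mu/\sqrt d$.

*The network is affine near the center.* By (A3), the entries of $(Y^\top Y)^+-L$ are at most $C\varepsilon/d$ in absolute value. For fixed $n$ and large $d$, this is smaller than every $l_{ij}$, uniformly in $t$. Then $(Y^\top Y)^+$ is itself a graph Laplacian, and (A5) holds with zero on the right. The proof of Lemma A.1 gives $\|W\|_F^2\ge\|\tilde W\|_F^2+\Delta^2$. On the other hand, (A7) with $B=A$ and $\eta=0$, together with (F2), gives $\|W\|_F\le\|\tilde W\|_F$. Hence $W=\tilde W$.

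It follows that the rows of $W$ lie in the range of $Y$ and that each $g_j$ is a constant vector. Being monotone, $\chi$ is constant between the smallest and the largest entry of $p_j$. If $\|Y^+(x-\bar x_t)\|\le1/n$, the preactivations at $x$ are convex combinations of those at the training points. For such $x$,

$$f_t(x)=\bar x_1+(cI+A)(x-\bar x_t),\tag{E1}$$

where the constant term is fixed by the optimality of $a'$.

*The trajectory stays in this region.* Suppose that (E1) is used for all $x$. The solution of (1) is then $\bar x_t+\Psi_t\xi$, where $\xi=X_0-\bar x_0$ and

$$\dot\Psi_t=H_t\Psi_t,\qquad\Psi_0=I,\qquad H_t=\alpha\dot u\,(cI+A)+\frac{\dot\alpha}{\alpha}I.$$

As in Appendix D, the forward propagator between any two times has norm at most $C\sqrt n$.

Let $E$ be the span of the columns of $Y_0$ and $Y_1$, and let $P_E$ be the orthogonal projection onto it. Both $A$ and $Y^+$ vanish on $E^\perp$, so $\Psi_t$ acts there as a scalar. The mean $\bar x_0$ is independent of $Y_0$, so $\xi\sim\mathcal N(0,(1+1/n)I_d)$ is independent of $E$. Thus $\|P_E\xi\|$ and $e_\mu\cdot\xi$ are bounded in probability. Consequently,

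$$\sup_t\|Y_t^+\Psi_t\xi\|\le C\sqrt{n/d}\,\|P_E\xi\|\to0$$

in probability. By uniqueness, $X_1=\bar x_1+\Psi_1\xi$ with probability tending to one. Given the training set, the right side is Gaussian with covariance $\Psi_1\Psi_1^\top$. This proves (a).

Decomposing $\xi$ along $E$ and $E^\perp$ also shows that $e_\mu\cdot\Psi_1\xi$ is bounded in probability. Since $\mu\cdot\bar x_1/d\to\bar s$, this proves (b).

*The variance.* The upper bound follows from $\|\Psi_1\|\le C\sqrt n$. For the lower bound, note that $y_t=Y_t\hat s$ obeys

$$\dot y_t=H_ty_t+\alpha\dot u\,(Z-AY)\hat s.$$

By Lemma A.3, $\|Z-AY\|_F^2\le Cn\lambda\alpha$. Moreover,

$$\int_0^1\alpha^{3/2}\dot u\,dt\le C\int_0^\infty(1+\sigma^2u^2)^{-3/4}\,du<\infty.$$

Therefore $\|\Psi_1y_0-y_1\|\le C_{n,\lambda}$. On $\Omega$ we have $\|y_0\|=(1+o(1))\sqrt d$ and $e_\mu\cdot y_1=(\|\Pi s\|+o(1))\sqrt d$. Hence

$$\|\Psi_1^\top e_\mu\|^2\ge\frac{(e_\mu\cdot\Psi_1y_0)^2}{\|y_0\|^2}=\|\Pi s\|^2+o(1)=n(1-\bar s^2)+o(1),$$

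which proves (c). ∎

## Appendix F: Further settings

### 1. Stochastic samplers

For $\nu>0$, add to (1) the drift $\nu(\dot u/u)(\beta f_t(X_t)-X_t)$ and the noise $\sqrt{2\nu\alpha^2\dot u/u}\,dB_t$. Start from $\mathcal N(0,I_d)$ at any time $t_0<1$ with $\beta(t_0)>0$. The value $\nu=1$ gives the usual reverse diffusion.

**Remark F.1. (Noise injection does not help)** *Under the assumptions of Result III.1, Corollary III.2 holds for this sampler, with constants that also depend on $\nu$ but not on $t_0$.*

*Proof.* The total drift is

$$\left(\frac{\dot r}{r}-\nu\,\frac{q\dot u}{u}\right)x+(1+\nu)\,\alpha\dot u\,\big(f_t(x)-c^\star x\big).$$

A perturbation made when $u(t)=u$ is thus amplified at time $1$ by at most

$$K(u)=C\exp\int_u^\infty\left[(1+\nu)\,\ell(v)-\frac{\nu}{v(1+\sigma^2v^2)}\right]dv.$$

For $u\ge1$, we have $K\le C_\nu$. For $u\le1$, we have $\int_u^\infty\ell\le\log\tau(u)+C$, and so $K\le C_\nu\tau^{1+\nu}u^\nu\le C_\nu\sqrt n$.

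View $X_1$ as a function of the initial point and of the Brownian path, the latter with the Cameron–Martin norm. By Cauchy–Schwarz, its squared Lipschitz constant is at most

$$K(u(t_0))^2+C\nu\int_0^\infty\frac{K(u)^2}{u(1+\sigma^2u^2)}\,du\le C_\nu\left(n+\int_0^1\tau^{2+2\nu}u^{2\nu-1}\,du\right)\le C_\nu n.$$

We conclude with (F4), as in Appendix D. ∎

### 2. Tied weights and no biases

The next statement concerns the architecture and the limit of [3], with only the width changed.

**Remark F.2. (Width alone suffices)** *Let $f_t(x)=cx+W^\top\tanh(Wx)$ minimize $\sum_i\|f_t(x_t^i)-x_1^i\|^2+\frac\lambda2\|W\|_F^2$. Let $n\ge C$ and $\lambda>0$ be fixed, and let $m\ge n\lceil d^{3/2}\rceil$. On $\Omega$, for large $d$, $\mathrm{Lip}(\mathcal G)\le C_{n,\lambda}$, and $\mu\cdot X_1/d\to0$ in probability as $d\to\infty$.*

*Proof.* In this proof, constants may depend on $n$ and $\lambda$. Let $\bar Y_t=[x_t^1,\dots,x_t^n]$. We build a competitor with $c=c^\star-\alpha$, so that $\gamma=q+\alpha\beta$. Put $\bar Z=\bar Y_1-c\bar Y_t$. On $\Omega$,

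$$\|\bar Z\|\le C\alpha\sqrt d,\qquad\|\bar Z^\top\bar Y_t/d-M\|\le C\alpha/\sqrt d,\qquad M=\alpha r^2I+\gamma\beta\,ss^\top.$$

The matrix $B=\bar ZM^{-1}\bar Z^\top/d$ is positive semidefinite, with rank at most $n$ and trace at most $C\alpha$. It satisfies $\|B\bar Y_t-\bar Z\|\le C\alpha$.

Write $B=\sum_{l\le n}b_lb_l^\top$, and use $J=\lceil d^{3/2}\rceil$ units of weight $b_l/\sqrt J$ for each $l$. Since $|\tanh y-y|\le|y|^3/3$, their total output at each training point $x$ differs from $Bx$ by at most $C\alpha^2$. The minimal risk is therefore at most $C\alpha$, and a minimizer has $\|W\|_F^2\le C\alpha$.

Comparing with $W=0$ and $c=c^\star$ shows that the minimal risk is also at most $C\alpha^2d$. For a minimizer, the two bounds give

$$\zeta\sqrt d/2\le\|x_1^1-cx_t^1\|\le C\alpha\sqrt d.$$

By (A1), $|c-c^\star|\le C\alpha$. Thus $\alpha\,\mathrm{Lip}(f_t-c^\star\mathrm{id})\le Cq$, and the argument of Appendix D gives $\mathrm{Lip}(\mathcal G)\le C$. The map $\mathcal G$ is odd, so $\mu\cdot X_1/d$ has mean zero and variance at most $C/d$. ∎

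### 3. Repeated noise draws and hierarchical mixtures

We now let $x_1^1,\dots,x_1^n$ be arbitrary points, with repetitions allowed, each paired with its own independent Gaussian noise. Thus $n$ counts pairs. We assume that there is a symmetric matrix $U$, with entries in $[0,K]$ and $U_{ij}\ge\min(U_{il},U_{lj})$ for all $i,j,l$, such that

$$\left|\,\|Y_1v\|^2/d-v^\top Uv\,\right|\le K\varepsilon\left(v^\top Uv+\|v\|^2\right)\qquad\text{for all }v\perp\mathbf 1.\tag{F5}$$

For samples of $\rho_1$, each repeated any number of times, (F1) shows that this holds with probability $1-Ce^{-n/C}$ for

$$U_{ij}=2\cdot\mathbb 1\{\text{same cluster}\}+\sigma^2\,\mathbb 1\{\text{same sample}\}.$$

Replacing $2$ by $1$ covers any number of clusters with orthogonal means of norm $\sqrt d$. Further nested indicators describe hierarchical mixtures.

**Result F.3. (Bound in terms of the number of pairs)** *Fix $t_1<1$. Assume (F5), $n\ge C$ and $nk\log^2n\le d$. With probability $1-Ce^{-n/C}$ over the noises, the map $X_0\mapsto X_{t_1}$ is $C\sqrt n$-Lipschitz for every competitive family. Here $C$ also depends on $K$ and $t_1$.*

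*Proof.* For $t\le t_1$ we have $\alpha\ge1/C$. Apply (F1) to the noise matrix and to its projection onto the range of $Y_1$. With the stated probability, for all real $b_0,b_1$ and all $v\perp\mathbf 1$,

$$\|(b_0Y_0+b_1Y_1)v\|^2=(1\pm C\varepsilon)\left(b_0^2\,d\|v\|^2+b_1^2\|Y_1v\|^2\right).\tag{F6}$$

With (F5), this gives $Y^\top Y=(1\pm C\varepsilon)\,d\,\Pi M\Pi$, where $M=\alpha^2I+\beta^2U$.

We use the following theorem [20]. If a symmetric nonnegative matrix $G$ satisfies $G_{ij}\ge\min(G_{il},G_{lj})$ for all $i,j,l$, and $G_{ii}>G_{ij}$ for $j\ne i$, then it is positive definite and $G^{-1}$ has nonpositive off-diagonal entries. The theorem applies to $G=M+y\mathbf 1\mathbf 1^\top$ for every $y\ge0$. As $y\to\infty$, $G^{-1}$ tends to $(\Pi M\Pi)^+$, which is therefore a graph Laplacian. Hence (A5) holds, and so do Lemmas A.1 and A.2.

We next show that $|c|\le C$. Let $\Lambda=n\min(\lambda,d)+(n-1-k)d$. By (F5), $\|Y_1\|_F^2\le Cnd$. Evaluate $\Phi(0,B)$ at $B=0$ and at $B=\hat Y_1Y^+$, where $\hat Y_1$ is the best approximation of rank $k$ to $Y_1$. The better of the two gives $\mathcal R_t^{\rm lin}+2\delta_t\le C\Lambda$.

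Conversely, $\|Y\|_F^2\le Cnd$ implies $\mathrm{sv}_{j+1}(Y)\le C\sqrt d$ for $j=\lfloor n/2\rfloor$, and (F6) gives $\mathrm{sv}_{n-1}(Z)\ge|c|\sqrt d/C$. Repeat the argument for (A9) on the indices $j<i\le n-1$. Each index contributes at least $\min(c^2d,\lambda|c|)/C$ to the risk, and at least $c^2d/C$ if $i>k$. For $|c|\ge1$ the risk is thus at least $|c|\Lambda/C$. Therefore $|c|\le C$.

Since $T=Y_1Y^+-cYY^+$, (F6) now gives

$$\alpha\|T\|\le(1+C\varepsilon)\min(C\sqrt n,1/u)+C.$$

Lemma A.2, with $\eta=2\alpha$ and $\|T\|_{(k)}\le k\|T\|$, yields

$$\alpha\|V\|\|W\|\le\left[(1+C\varepsilon\sqrt k)\sqrt{\alpha\|T\|}+C\right]^2.$$

As $\varepsilon\sqrt k\log n\le1$, the integral of $\alpha\,\mathrm{Lip}(f_t)\,\dot u$ over $[0,t_1]$ is at most $\frac12\log n+C$. The residuals are bounded uniformly in $t\le t_1$, so the flow is well defined as in Appendix D. Grönwall's lemma concludes the proof. ∎
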